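# Evaluating a Learned Rule for a Continuous Treatment Faster than a Prespecified Rule: Minimax Rates and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ independent observations of covariates, a continuous treatment, and an outcome whose regression is $J$-smooth in the treatment. The counterfactual mean outcome under a prespecified rule has minimax mean squared error $n^{-\gamma}$, where $\gamma=2J/(2J+1)$. Cross-validated kernel estimators evaluate a learned rule as though it had been prespecified, and attain this same rate. We show that one can do polynomially better, because the randomness of the learner smooths the target parameter. Suppose that the learned doses fluctuate on a scale $r$, that the fluctuations have $M$ independent components, and that the learner may be run $R$ times. We prove that the minimax mean squared error for the value of the realized rule is of exact order
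$$\min\left\{n^{-\gamma},\ (nR)^{-\gamma}+n^{-\gamma}M^{\gamma-1}+(nr)^{-1}\right\}.$$
Thus, until a floor is reached, $R$ runs of the learner are worth as much as an $R$-fold larger sample. Our estimator does not need to know $r$, and we provide finite sample and asymptotically exact confidence intervals. We also determine the minimax rate for evaluating the empirical risk minimizer over step functions, up to a logarithmic factor when $J\le2$. In that case, with cells as wide as the bandwidth, each covariate used by the rule is worth half a derivative of the outcome regression.

**Keywords**: Causal inference, continuous treatment, cross-validation, data adaptive target parameter, individualized treatment, minimax rate, oracle inequality, stochastic intervention, subsampling

# 1 Introduction

A study that produces an individualized dosing rule should also report how well that rule performs. When the treatment is continuous, the mean outcome under a rule is not pathwise differentiable. For rules fitted on training samples, van der Laan and Luedtke (2016) estimate it by kernel smoothing on the validation samples, with mean squared error of order $n^{-\gamma}$. Rates of this form also govern later work on evaluation and bandwidth selection (Bibaut and van der Laan, 2017; Kallus and Zhou, 2018; Su et al., 2020; Ai et al., 2024). Other rates have been obtained by changing the model for the outcome regression (Cai et al., 2021; Mou et al., 2023).

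For a prespecified rule, $n^{-\gamma}$ cannot be improved. The proof, which goes back to Stone (1980), hides a narrow bump in the regression along the graph of the rule. But a learned rule is random, and the regression is fixed before the rule is drawn. This raises the question whether a learned rule is really as hard to evaluate as a prespecified one.

We show that it need not be, without any further smoothness of the regression. We evaluate the rule with a bandwidth that would ordinarily be far too large, and estimate the resulting bias from other rules that the learner might have produced. These rules have nearly the same bias as the realized one. Since they assign different doses, together they make use of many more validation observations. To our knowledge, neither this gain in rate nor its limits have been established before.

Several ingredients have precedents.

- Bühlmann and Yu (2002) showed that subsampling smooths unstable decisions. The closest use of this idea is by Shi, Lu and Song (2020), who average binary treatment rules over subsamples to shorten root-$n$ confidence intervals.
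- Our estimator uses the influence curve of a stochastic intervention (Díaz and van der Laan, 2012).
- The cancellation of biases across covariate values is the mechanism behind randomized quadrature (Bakhvalov, 1959).
- Fava (2025, 2026) proves central limit theorems for repeated splitting and for local learners. These concern the dependence between splits, whereas our concern is smoothing bias.
- Lower bounds for procedures that can only call an algorithm a limited number of times appear in Kim and Barber (2023).

# 2 Formulation of the Statistical Estimation Problem

**Observed data:** The data are $n$ i.i.d. copies of $O=(X,A,Y)\sim P_0$, with covariates $X\in[0,1]^d$, dose $A\in[0,1]$ and outcome $Y\in[0,1]$. We write $Q_X$ for the law of $X$, $g_0$ for the conditional density of $A$, and $\bar Q_0(a,x)=E_0(Y\mid A=a,X=x)$. Let $\|u\|^2=\int\int_0^1u(a,x)^2\,da\,dQ_X(x)$.

**Statistical model:** We assume $\delta\le g_0\le1/\delta$. Except in Section 3.4, $g_0$ is known. Fix $J>0$ and $L>0$, and let $\ell=\lceil J\rceil-1$. The model $\mathcal M(J)$ requires
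$$|\partial_a^\ell\bar Q_0(a,x)-\partial_a^\ell\bar Q_0(a',x)|\le L|a-a'|^{J-\ell}\quad\text{for all }a,a',x.$$
No regularity in $x$ is assumed.

**Target parameter:** A rule is a measurable map from covariates to $I=[1/4,3/4]$. Its value is $V_0(f)=\int\bar Q_0(f(x),x)\,dQ_X(x)$. A learner $\hat f$ maps a data set, and possibly a fresh random seed, to a rule.

Each observation is placed in the validation sample independently with a fixed probability $p\in(0,1)$, and otherwise in the training sample. Let $f_1$ be the rule learned from the training sample. Our target is $V_0(f_1)$. Probabilities and expectations are over the data, the split and the seeds.

The risk $V_0(\hat f)$ of van der Laan and Luedtke (2016) is the average of such targets over the splits of a cross-validation scheme. For $V$-fold cross-validation with independent uniform fold labels, averaging our estimator over the folds carries all our bounds on mean squared error over to $V_0(\hat f)$, by Jensen's inequality.

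**Kernel and constants:** Fix a $C^3$ function $k$ supported on $[-1,1]$, with $\int k=1$ and $\int u^jk(u)\,du=0$ for $1\le j\le\ell$. Let $k_\epsilon=\epsilon^{-1}k(\cdot/\epsilon)$. For $\epsilon\le1/4$ and $a\in I$, Taylor's formula gives
$$b_\epsilon(a,x)\equiv\int k_\epsilon(a'-a)\bar Q_0(a',x)\,da'-\bar Q_0(a,x),\qquad|b_\epsilon(a,x)|\le C\epsilon^J.\tag{1}$$
Positive constants $c,C$ may change from line to line. They depend only on $(J,L,\delta,p,k)$, and, in Section 5 and the Appendix, on the constants $\eta,\Gamma$ introduced there. We take $n$ larger than a constant of the same kind.

## 2.1 Organization of article

Section 3 defines the estimator, proves an oracle inequality for it, and provides confidence intervals. Section 4 gives matching lower bounds. Section 5 treats the empirical risk minimizer, using two lemmas that are proved in the Appendix. Section 6 is a discussion.

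# 3 Statistical inference for the value of a learned rule

## 3.1 Replicates of the learned rule

By a fair coin, label each validation observation as *spare* or *test*. The *pool* $\mathcal D$ consists of the training and spare observations with their indices, without a record of which are which. Given $\mathcal D$, the training sample includes each member of the pool independently with probability $\pi=(1-p)/(1-p/2)$.

Draw further subsamples of the pool in the same way, and run the learner on them to obtain $f_2,f_3,\ldots$. Given $\mathcal D$, the rules $f_1,f_2,\ldots$ are i.i.d. and independent of the test observations. Let $m$ be the size of the test sample and $P^1_m$ its empirical distribution.

Two features of the learner will matter. For a fresh $X$, define
$$q(t)=\Pr(|f_1(X)-f_2(X)|\le t).$$
We say that the learner has *dispersion* $r$ if
$$q(t)\le t/r\quad\text{for all }t\ge n^{-1/(2J)}.\tag{2}$$
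We say that it has $M$ *components* if
$$E\,\mathrm{Var}\left(\int u(f_1(x),x)\,dQ_X(x)\,\Big|\,\mathcal D\right)\le\frac1M\quad\text{for every measurable }u\text{ with }|u|\le1.\tag{3}$$

Every learner satisfies (3) with $M=1$, and local learners satisfy it with large $M$. Indeed, suppose that the dose at $x$ is a function only of the training observations with covariates in a set $U(x)$. If $U(x)$ and $U(x')$ are disjoint, then $f_1(x)$ and $f_1(x')$ are independent given $\mathcal D$. Writing the variance as a double integral of covariances gives (3) with
$$1/M=(Q_X\times Q_X)\{(x,x'):U(x)\cap U(x')\ne\emptyset\}.$$
In particular, (3) holds for a learner fitted separately on $M$ equiprobable cells.

## 3.2 Defining the estimator and a data adaptive selector of $\epsilon$

For a number of runs $R\ge1$ and bandwidths $h,\epsilon\le1/4$, let
$$w(a,x)=k_h(a-f_1(x))+\frac1R\sum_{j=1}^R\left\{k_\epsilon(a-f_j(x))-k_h(a-f_j(x))\right\}.$$
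The first term evaluates $f_1$ at a coarse bandwidth $h$. The second corrects its bias using a fine bandwidth $\epsilon$.

Let $\bar Q_n\in[0,1]$ and $g_n\in[\delta,1/\delta]$ be estimates computed from the pool. Our estimator is $V_n=P^1_mD_w$, where
$$D_w(O)=\frac{w(A,X)}{g_n(A\mid X)}\{Y-\bar Q_n(A,X)\}+\int w(a,X)\bar Q_n(a,X)\,da.$$
For $R=1$ this is the usual augmented inverse probability weighted kernel estimator with bandwidth $\epsilon$.

The variance that the fine bandwidth contributes can be bounded from the rules and the test covariates alone. Define
$$N_n(\epsilon)=P^1_m\int\Big\{\frac1R\sum_{j=1}^Rk_\epsilon(a-f_j(X))\Big\}^2da,$$
$$\epsilon_n=\mathop{\arg\min}_{\epsilon\in\{2^{-2},2^{-3},\ldots\}}\left\{\epsilon^{2J}+\frac{N_n(\epsilon)}m\right\}.$$
A minimizer exists because Cauchy–Schwarz gives $N_n(\epsilon)\ge1/(2R\epsilon)$. We also define
$$e_n^2=\epsilon_n^{2J}+\frac{N_n(\epsilon_n)}m+\frac{h^{2J}}M+\frac1{mh}.$$
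On the event $m<np/4$, which has probability at most $C/n$, we set $V_n=0$ and $e_n=1$.

## 3.3 Oracle inequality and finite sample confidence interval

**Theorem 1** *Let $P_0\in\mathcal M(J)$, $g_n=g_0$ and $\epsilon=\epsilon_n$. Assume (3), and define*
$$\mathcal B_n=\inf_{0<\epsilon\le1/4}\left\{\epsilon^{2J}+\frac{R^{-1}+q(2\epsilon)}{n\epsilon}\right\}+\frac{h^{2J}}M+\frac1{nh}.$$
*Then $E\{V_n-V_0(f_1)\}^2\le C\mathcal B_n$ and $Ee_n^2\le C\mathcal B_n$. For every $\alpha\in(0,1)$, the interval $V_n\pm C\alpha^{-1/2}e_n$ contains $V_0(f_1)$ with probability at least $1-\alpha$.*

*Suppose in addition that (2) holds with $r\le1$, that $1\le M\le n$, and that $h=\min\{1/4,(M/n)^{1/(2J+1)}\}$. Then $\mathcal B_n\le C\min\{n^{-\gamma},\rho_n\}$, where*
$$\rho_n=(nR)^{-\gamma}+n^{-\gamma}M^{\gamma-1}+(nr)^{-1}.\tag{4}$$

Regarding condition (2), neither the estimator nor the validity of the interval depends on it. The interval shortens automatically when the learner is dispersed. With the stated choice of $h$, its expected length is never of larger order than the classical $n^{-J/(2J+1)}$.

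**Proof:** Work on the event $m\ge np/4$. Define
$$G(x)=\bar Q_0(f_1(x),x)+b_h(f_1(x),x)-\frac1R\sum_jb_h(f_j(x),x).$$
This function is bounded by $C$ and does not depend on the test observations. Holding $w$ fixed, the conditional mean of $D_w$ given $X=x$ is
$$\bar D_w(x)=\int w(a,x)\bar Q_0(a,x)\,da=G(x)+\frac1R\sum_jb_{\epsilon_n}(f_j(x),x).\tag{5}$$
Hence $V_n-V_0(f_1)=T_1+T_2+T_3+T_4$, where
$$T_1=P^1_m(D_w-\bar D_w),\quad T_2=P_m^1(\bar D_w-G),\quad T_3=(P^1_m-P_0)G,\quad T_4=P_0G-V_0(f_1).$$

Condition on the pool, the rules and the test covariates, which fixes $w$ and $e_n$. Then $T_1$ is an average of independent centered variables, so its conditional second moment is at most
$$\frac1{\delta m}P^1_m\int w(a,X)^2da\le\frac Cm\left\{\frac1h+N_n(\epsilon_n)\right\}\le Ce_n^2.$$
By (1), $T_2^2\le C\epsilon_n^{2J}\le Ce_n^2$. Given the pool and the rules, $T_3$ has second moment at most $C/m$.

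Finally, put $\beta_j=\int b_h(f_j(x),x)\,dQ_X(x)$, so that $T_4=\beta_1-R^{-1}\sum_j\beta_j$. The $\beta_j$ are i.i.d. given $\mathcal D$. By (1) and (3),
$$ET_4^2=(1-R^{-1})\,E\,\mathrm{Var}(\beta_1\mid\mathcal D)\le Ch^{2J}/M.\tag{6}$$

Since $e_n^2\ge\max\{1/m,h^{2J}/M\}$, these bounds give
$$E\{V_n-V_0(f_1)\}^2\le C\,Ee_n^2,\qquad E\left[\{V_n-V_0(f_1)\}^2/e_n^2\right]\le C.$$
Both remain true when the event $m<np/4$ is included, since there $|V_n-V_0(f_1)|\le e_n$. The second inequality and Markov's inequality give the coverage statement.

Two translates of $k_\epsilon$ have inner product at most $\epsilon^{-1}\int k^2$, and they are orthogonal if their centers are more than $2\epsilon$ apart. Therefore
$$E\Big\|\frac1R\sum_jk_\epsilon(\cdot-f_j)\Big\|^2\le\frac C\epsilon\left\{\frac1R+q(2\epsilon)\right\}.\tag{7}$$
Given the pool and the rules, $N_n(\epsilon)$ is unbiased for the squared norm on the left. The definition of $\epsilon_n$ now gives $Ee_n^2\le C\mathcal B_n$. Rounding $\epsilon$ down to a dyadic number costs only a constant factor, because $q$ is nondecreasing.

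For the last statement, the terms in $h$ are at most $Cn^{-\gamma}M^{\gamma-1}$. Taking $\epsilon=n^{-1/(2J+1)}$ and using $q\le1$ gives $\mathcal B_n\le Cn^{-\gamma}$. Taking
$$\epsilon=\max\{(nR)^{-1/(2J+1)},\,n^{-1/(2J)}\}\tag{8}$$
and using (2) gives $\mathcal B_n\le C\rho_n$. □

## 3.4 Asymptotic normality

We now allow $g_0$ to be estimated and take both bandwidths to be deterministic. Let $\sigma_n^2$ be the empirical variance of $D_w$ on the test sample. The second order remainder is
$$\mathrm{Rem}_n=\int\!\!\int w\,\frac{g_0-g_n}{g_n}\,(\bar Q_0-\bar Q_n)\,da\,dQ_X.$$

**Theorem 2** *Let $P_0\in\mathcal M(J)$ with $\mathrm{Var}(Y\mid A,X)\ge\delta$. Assume (2), (3), $n^{-1/(2J)}\le\epsilon\le h\le 1/4$, $nh\to\infty$, $\mathrm{Rem}_n=o_P((nh)^{-1/2})$, and*
$$\frac hr+\frac h{R\epsilon}\to0,\qquad nh\left(\epsilon^{2J}+\frac{h^{2J}}M\right)\to0.\tag{9}$$
*Then $\sqrt m\,\{V_n-V_0(f_1)\}/\sigma_n\Rightarrow N(0,1)$, and $\sigma_n/\sqrt m=O_P((nh)^{-1/2})$.*

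Regarding condition (9), it replaces the usual undersmoothing requirement $nh^{2J+1}\to0$. Suppose that $\rho_n=o(n^{-\gamma})$. Then all the bandwidth conditions hold for $\epsilon$ as in (8) and $h=1/(n\rho_n\omega_n)$, whenever $\omega_n\to\infty$ slowly enough. The Wald interval is then asymptotically exact, and its length exceeds $\rho_n^{1/2}$ by an arbitrarily slowly growing factor. The remainder vanishes if $g_n=g_0$.

**Proof:** Write $w=w_1+w_2$ with $w_1=k_h(a-f_1(x))$, so that $D_w=D_{w_1}+D_{w_2}$. Applying (7) at both bandwidths and using (2),
$$E\,P_0D_{w_2}^2\le C\,E\|w_2\|^2\le C\{(R\epsilon)^{-1}+r^{-1}\}=o(1/h).$$
Hence $(P^1_m-P_0)D_{w_2}=o_P((nh)^{-1/2})$ and $P^1_mD_{w_2}^2=o_P(1/h)$.

Condition on the pool and the rules. Then $|D_{w_1}|\le C/h$, and the variance $s^2$ of $D_{w_1}$ lies in $[c/h,C/h]$. Since $mh\to\infty$ in probability, Lyapunov's theorem gives $\sqrt m\,(P^1_m-P_0)D_{w_1}/s\Rightarrow N(0,1)$. By Chebyshev's inequality, the empirical variance of $D_{w_1}$ is $s^2(1+o_P(1))$, and therefore so is $\sigma_n^2$.

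Finally, (5), (6) and (9) give
$$P_0D_w-V_0(f_1)=\mathrm{Rem}_n+T_4+O(\epsilon^J)=o_P((nh)^{-1/2}).\qquad\Box$$

# 4 Minimax rate for the value of a learned rule

## 4.1 A lower bound for any given learner

We use Le Cam's two-point method with a data-dependent target. Consider two distributions with the same $Q_X$ and $g_0$, a binary outcome, and regressions $\bar Q,\bar Q'$ with values in $[1/8,7/8]$. Let $Z$ be obtained from the $n$ observations by the same randomized procedure under both. Suppose that the respective targets $t(Z)$ and $t'(Z)$ differ by at least $\Delta$ on an event of probability $\beta$ under the first distribution. Then every estimator $T(Z)$ satisfies
$$\tfrac12\left\{E(T-t)^2+E'(T-t')^2\right\}\ge\frac{\Delta^2}4\left(\beta-C\sqrt n\,\|\bar Q-\bar Q'\|\right).\tag{10}$$
To see this, integrate $(T-t)^2+(T-t')^2\ge\Delta^2/2$ over the event, against the minimum of the two laws. The Kullback–Leibler divergence between the laws is at most $Cn\|\bar Q-\bar Q'\|^2$, so (10) follows from Pinsker's inequality.

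**Lemma 1** *Let $P$ have a binary outcome and a regression $\bar Q\in[1/4,3/4]$ with Hölder constant at most $L/2$. Suppose that, under $P$,*
$$\Pr(|f_1(X)-\bar f(X)|\le s)\ge1/2$$
*for some fixed rule $\bar f$ and some $s\ge0$. Then there is a $P'\in\mathcal M(J)$ such that every estimator of $V_0(f_1)$ has mean squared error at least $c\min\{n^{-\gamma},(ns)^{-1}\}$ under $P$ or under $P'$. This is so even if the learner is completely known. The same holds for the $V$-fold risk $V_0(\hat f)$.*

The case $s=0$ includes the classical bound for a prespecified rule.

**Proof:** Let $v=\max\{s,n^{-1/(2J+1)}\}$. Take a smooth function $\phi$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put
$$\bar Q'(a,x)=\bar Q(a,x)-c(nv)^{-1/2}\phi\big((a-\bar f(x))/v\big).$$
Since $nv^{2J+1}\ge1$, for small $c$ this regression has Hölder constant at most $L$ and values in $[1/8,7/8]$. Moreover $\|\bar Q-\bar Q'\|^2\le4c^2/n$.

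The variable $W=Q_X(|f_1-\bar f|\le s)$ lies in $[0,1]$ and has mean at least $1/2$. Thus $\Pr(W\ge1/4)\ge1/3$. The two targets differ by at least $c(nv)^{-1/2}W$, so (10) gives a lower bound of order $1/(nv)$. For $V_0(\hat f)$, replace $W$ by its average over the folds. □

## 4.2 The minimax rate for a given number of runs

An *$R$-run estimator* receives the data, the split and $f_1$. It may call the learner $R-1$ more times, on any data sets, chosen adaptively. Each call uses a fresh seed and returns a complete rule. Let $\mathcal L(r,M)$ be the set of pairs $(\hat f,P_0)$ with $P_0\in\mathcal M(J)$ that satisfy (2) and (3).

**Theorem 3** *For $0<r\le1/16$ and integers $1\le M\le n$ and $R\ge1$,*
$$c\min\{n^{-\gamma},\rho_n\}\le\inf_T\sup_{(\hat f,P_0)\in\mathcal L(r,M)}E\{T-V_0(f_1)\}^2\le C\min\{n^{-\gamma},\rho_n\},$$
*where $\rho_n$ is given by (4) and the infimum is over $R$-run estimators.*

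So no method with a bounded number of runs, including ordinary $V$-fold cross-validation, improves on $n^{-\gamma}$ over this class. At the other end, $R\ge M^{1/(2J)}$ runs always reach the floor. The proof shows that the floor remains even when the learner is known.

**Proof:** The upper bound is Theorem 1. We prove one lower bound for each term of (4). Throughout, $Y$ is binary, $X$ is uniform, and $\mathcal C_1,\ldots,\mathcal C_M$ are equiprobable cells. Each learner below ignores the data and draws one dose per cell, independently across cells. It therefore satisfies (3).

*The term $(nr)^{-1}$.* Draw the doses uniformly on $[1/2-r,1/2+r]$. Then (2) holds under every distribution. Lemma 1 with $\bar Q\equiv1/2$ and $s=r$ gives the lower bound $c\min\{n^{-\gamma},(nr)^{-1}\}$.

*A construction for the other two terms.* Divide $I$ into $K$ bins of length $\lambda=1/(2K)$, with left endpoints $a_1,\ldots,a_K$. Take a smooth $\psi$ with compact support in $(0,1)$ and $|\psi|\le1$. Let it equal $1$ on $[1/8,3/8]$ and $-1$ on $[5/8,7/8]$. We call the images of these two intervals in a bin its plateaus of sign $+1$ and $-1$.

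For an array of signs $s\in\{\pm1\}^{M\times K}$, define
$$\bar Q_s(a,x)=\frac12+c\lambda^J\sum_{j,l}s_{jl}\,1\{x\in\mathcal C_j\}\,\psi\big((a-a_l)/\lambda\big).$$
For small $c$, these regressions belong to the model and take values in $[1/4,3/4]$.

For another array of signs $u$, define a learner $\hat f_u$. In cell $j$ it picks a bin $l_j$ uniformly, and then a dose uniformly from the plateau of sign $u_{jl_j}$ in that bin. The dose has density at most $8$. Hence $q(t)\le16t$, and (2) holds. The value of the resulting rule is
$$V_0(f_1)=\frac12+\frac{c\lambda^J}M\sum_{j=1}^Ms_{jl_j}u_{jl_j}.\tag{11}$$

*The term $(nR)^{-\gamma}$.* Take $K=\lceil(nR)^{1/(2J+1)}\rceil$. Let $\theta$ and the entries of $u$ be independent uniform signs, and put $s=\theta u$. By (11), the target is $1/2+\theta c\lambda^J$.

Generate the seeds of all $R$ runs in advance, and let $\mathcal S$ be the set of pairs $(j,l)$ that they select. Condition on the seeds, on $u_{jl}$ for $(j,l)\in\mathcal S$, and on $s_{jl}$ for $(j,l)\notin\mathcal S$. These variables are jointly independent of $\theta$, and they determine the output of every call.

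The two regressions that remain possible differ on at most $R$ bins in each cell. Their squared distance is therefore at most $4c^2R\lambda^{2J+1}\le4c^2/n$. For small $c$, (10) bounds the Bayes risk below by a constant times $\lambda^{2J}\asymp(nR)^{-\gamma}$.

*The term $n^{-\gamma}M^{\gamma-1}$.* Take $K=\lceil(n/M)^{1/(2J+1)}\rceil$ and $u\equiv1$, and let the entries of $s$ be independent uniform signs. The outputs of the learner are now independent of $s$ and the data. The likelihood factorizes over the pairs $(j,l)$, so the signs are independent given the data. By (11), the Bayes risk is
$$\frac{c^2\lambda^{2J}}{M^2}\sum_{j=1}^M\frac1K\sum_{l=1}^KE\,\mathrm{Var}(s_{jl}\mid\text{data}).$$
Changing one sign changes $\bar Q_s$ by at most $4c^2\lambda^{2J+1}/M\le4c^2/n$ in squared norm. Applying (10) conditionally on the other signs shows that each expected posterior variance is at least $1/2$. The Bayes risk is thus at least a constant times $\lambda^{2J}/M\asymp n^{-\gamma}M^{\gamma-1}$.

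The largest of the three lower bounds is at least $c\min\{n^{-\gamma},\rho_n\}$. □

# 5 Minimax rate for evaluating the empirical risk minimizer

The learners in the last proof inject their own randomness. We now show that sampling noise alone is enough for a standard deterministic learner.

Let $g_0\equiv1$. Fix a partition $\mathcal C_1,\ldots,\mathcal C_M$ with $M\le n^{1-\eta}$ for some $\eta>0$, and let $h=(M/n)^{1/(2J+1)}$. On cell $\mathcal C_j$, the learner assigns the smallest minimizer over $a\in I$ of
$$S_j(a)=\sum_{i\in\text{training}}1\{X_i\in\mathcal C_j\}\,k\big((A_i-a)/h\big)\,Y_i.\tag{12}$$
This learner minimizes the inverse probability weighted empirical risk over step functions, and $h$ balances bias and variance within a cell. It is an analogue of the $\delta$-net estimator of van der Laan and Luedtke (2016), with the doses left unrounded.

If an endpoint of $I$ is clearly the best dose, the learner will select it consistently and there is nothing to gain. We exclude this case. Let $c_0=\min\{L/8,1/4\}$ and fix $0<\Gamma\le c_0/16$. Let $\mathcal M_U(J)$ consist of the members of $\mathcal M(J)$ with binary $Y$, equiprobable cells, $1/8\le\bar Q_0\le7/8$, and
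$$\bar Q_0(1/2,x)\le\min\{\bar Q_0(1/4,x),\bar Q_0(3/4,x)\}-\Gamma\quad\text{for all }x.\tag{13}$$
We assume neither convexity nor uniqueness of the optimal dose.

**Theorem 4** *Let $s_n=h^{\max(1,J-1)}$. Let $\tau_n=\sqrt{\log n}$ if $J\le2$ and $\tau_n=1$ if $J>2$. For the learner (12),*
$$c\min\left\{n^{-\gamma},\frac1{ns_n}\right\}\le\inf_T\sup_{P_0\in\mathcal M_U(J)}E\{T-V_0(f_1)\}^2\le C\min\left\{n^{-\gamma},\frac{\tau_n}{ns_n}\right\},$$
*where the infimum is over all estimators. The estimator of Theorem 1 with $R\ge M^{1/(2J)}$ attains the upper bound. Both bounds also hold for the $V$-fold risk $V_0(\hat f)$.*

For example, let the cells be cubes with side of order $h$, so that $h\asymp n^{-1/(2J+1+d)}$. For $J\le2$, the minimax root mean squared error is then, up to a factor $(\log n)^{1/4}$,
$$n^{-\frac{J+d/2}{2(J+d/2)+1}}.$$
This is the classical rate with $J$ replaced by $J+d/2$. With $J=1$ and three covariates, the rate improves from $n^{-1/3}$ to $n^{-5/12}$. For $J>2$, there is a polynomial improvement exactly when $d>(J-2)(2J+1)$.

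**Proof:** Condition (3) holds because the cells are fitted separately. Lemma 2 below gives (2) with $r=cs_n/\tau_n$. For $R\ge M^{1/(2J)}$ we have
$$(nR)^{-\gamma}\le n^{-\gamma}M^{\gamma-1}=(nh)^{-1}\le(ns_n)^{-1}.$$
The upper bound therefore follows from Theorem 1.

For the lower bound, take $\bar Q^*(a,x)=1/2+c_0|a-1/2|^{\min(J,2)}$. It has values in $[1/4,3/4]$, has Hölder constant at most $4c_0\le L/2$, and satisfies (13). By Lemma 3 below, Lemma 1 applies with $\bar f\equiv1/2$ and $s=Cs_n$. The bump subtracted in its proof is largest at $a=1/2$, so the alternative also belongs to $\mathcal M_U(J)$. □

The proof used two lemmas, which bound the fluctuation of the learned dose from below and from above.

**Lemma 2** *Uniformly over $\mathcal M_U(J)$, we have $q(t)\le Ct\tau_n/s_n$ for all $t\ge n^{-1/(2J)}$.*

**Lemma 3** *Under $\bar Q^*$, we have $\Pr(|f_1(X)-1/2|\le Cs_n)\ge1/2$.*

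**Remark** Rounding can destroy the gain. Round the doses of (12) to the nearest point in $I$ of the grid $1/2+3Cs_n\mathbb Z$, with $C$ as in Lemma 3. Under $\bar Q^*$, the rounded dose equals $1/2$ with probability at least $1/2$. Lemma 1 with $s=0$ then restores the lower bound $cn^{-\gamma}$. A change on the scale of the learner's own sampling error can thus make the rule polynomially harder to evaluate.

# 6 Discussion

The difficulty of evaluating a dosing rule depends on how the rule was produced, as well as on the smoothness of the outcome regression. Instability of a learner is usually an obstacle to inference. Here it is what allows the smoothing bias to be estimated. Theorem 3 gives the exchange rate between runs of the learner and observations, together with the two floors at which the exchange ends. For a discrete super-learner with a fixed finite library, the estimator can be applied to every candidate. The mean squared error for the selected candidate is then at most the sum of the individual bounds, however the selection is made.

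Our guarantees average over the training sample and are not conditional on the realized rule. They concern rules fitted on a training sample, and we have not treated the rule refitted on all $n$ observations. The estimator adapts to $r$ but takes $J$ and $M$ as inputs, and the constant in the finite sample interval also depends on $L$. Finally, we do not know whether the factor $\sqrt{\log n}$ in Theorem 4 is needed for $J\le2$.

# Appendix

## A Fluctuations of the empirical risk minimizer

Fix a cell $\mathcal C$. Write $S$ for its criterion (12) and $\hat a$ for the selected dose. Let $\mu(a)=E\{\bar Q_0(a,X)\mid X\in\mathcal C\}$, which inherits the bounds, the Hölder condition and (13). Put
$$\nu=nh/M=h^{-2J},\qquad\mu_h(a)=\int k(u)\mu(a+hu)\,du,\qquad Z=(S-ES)/\sqrt\nu.$$
Then $ES=(1-p)\nu\mu_h$, $|\mu_h-\mu|\le Ch^J$ on $I$, and $\nu\ge n^{\eta\gamma}$.

For $0\le i\le3$, the variable $h^iS^{(i)}(a)$ is a sum of independent terms bounded by $C$, with total variance at most $C\nu$. By Bernstein's inequality, $h^iZ^{(i)}(a)$ has $L^z$-norm at most $C(\sqrt z+z/\sqrt\nu)$ for every $z\ge2$.

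On an interval $H\subset I$ of length $h$, any $C^1$ function satisfies $\sup_H|F|\le h^{-1}\int_H|F|+\int_H|F'|$. Minkowski's inequality therefore gives
$$\Big\|\sup_H|h^iZ^{(i)}|\Big\|_{L^z}\le C(\sqrt z+z/\sqrt\nu),\qquad i=0,1,2.\tag{14}$$
Take $z$ to be a large multiple of $\log n$, and cover $I$ by at most $n$ such intervals. By Markov's inequality and a union bound, with probability at least $1-n^{-1/(2J)}$,
$$\sup_I\left(|Z|+h^2|Z''|\right)\le C\sqrt{\log n}.\tag{15}$$
On this event, (13) implies $S(1/2)<\min\{S(1/4),S(3/4)\}$. Thus $\hat a$ is interior and $S'(\hat a)=0$.

**Proof of Lemma 2:** We have $h^2\mu_h''(a)=\int k''(u)\mu(a+hu)\,du$ and $\int k''(u)\,du=\int uk''(u)\,du=0$. Hence $h^2|\mu_h''|\le Ch^{\min(J,2)}$. For $J>2$ this uses $|\mu''|\le C$, which follows by interpolation from the boundedness of $\mu$ and the Hölder condition. On the event (15), it follows that
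$$\sup_Ih^2|S''|\le\Lambda\equiv C\left\{\nu h^{\min(J,2)}+\sqrt{\nu\log n}\right\}.$$
Let $a'$ be the dose that $f_2$ assigns to the cell. On the same event, $|\hat a-a'|\le t$ implies
$$|hS'(a')|\le\Lambda t/h.\tag{16}$$

We bound the unconditional probability of (16). Condition on the indices and observations used to fit $f_2$, which fixes $a'$. Except with probability $e^{-cn}$, at least $np/2$ indices remain. Their observations are i.i.d. from $P_0$. Each of them belongs to the first training sample independently, with probability $(1-p)(1-\pi)/p>0$.

Choose an interval $H_0\subset(-1,1)$ on which $|k''|\ge c$. Call a remaining index $i$ *active* if it belongs to the first training sample and
$$X_i\in\mathcal C,\qquad Y_i=1,\qquad U_i\equiv(A_i-a')/h\in H_0.$$
Each remaining index is active with probability at least $ch/M$. So at least $c\nu$ indices are active, except with probability $e^{-c\nu}$.

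Condition further on the set of active indices, and on the observations and sample memberships of all other indices. The active $U_i$ are then independent, with density on $H_0$ proportional to $\mu(a'+hu)\in[1/8,7/8]$. Since $k'$ is monotone on $H_0$ with slope bounded away from zero, the variables $k'(U_i)$ have densities bounded by $C$. Moreover,
$$-hS'(a')=\text{constant}+\sum_{i\text{ active}}k'(U_i).$$

We use the following result (Rudelson and Vershynin, 2015, Theorem 1.2): if $\xi_1,\ldots,\xi_N$ are independent with densities bounded by $B$, and $\sum_ia_i^2=1$, then $\sum_ia_i\xi_i$ has density bounded by $\sqrt2B$. It shows that $hS'(a')$ has conditional density at most $C/\sqrt\nu$. Collecting the exceptional events,
$$\Pr(|\hat a-a'|\le t)\le\frac{C\Lambda t}{h\sqrt\nu}+Cn^{-1/(2J)}\le\frac{Ct}h\left\{h^{\min(J,2)-J}+\sqrt{\log n}\right\}+Cn^{-1/(2J)}.$$

The first term is at most $Ct\sqrt{\log n}/h$ if $J\le2$. It is at most $Ct/h^{J-1}$ if $J>2$, because $h$ is polynomially small in $n$. The second term is at most $Ct$. Averaging over the cells completes the proof. □

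**Proof of Lemma 3:** First let $J\le2$. Suppose that $lh\le|\hat a-1/2|<(l+1)h$ for an integer $l$. Since $S(\hat a)\le S(1/2)$ and $\sqrt\nu=h^{-J}$,
$$|Z(\hat a)|+|Z(1/2)|\ge(1-p)\sqrt\nu\,\{\mu_h(\hat a)-\mu_h(1/2)\}\ge(1-p)(c_0l^J-C).$$
Apply (14) with $z=\max\{2,2/J\}$. By Markov's inequality, this event has probability at most $Cl^{-2}$ once $l$ exceeds a constant. Summing over $l\ge l_0$, for a large constant $l_0$, gives $\Pr(|\hat a-1/2|\ge l_0h)\le1/2$.

Now let $J>2$. The first two moments of $k$ vanish, so $\mu_h(a)=1/2+c_0(a-1/2)^2$. On the event (15), the inequality $S(\hat a)\le S(1/2)$ gives
$$|\hat a-1/2|\le Ch^{J/2}(\log n)^{1/4}\le h.$$
The equation $S'(\hat a)=0$ then yields
$$2(1-p)c_0\,|\hat a-1/2|=\nu^{-1/2}|Z'(\hat a)|\le h^{J-1}\sup_{|a-1/2|\le h}|hZ'(a)|.$$
By (14), the supremum has bounded second moment. Markov's inequality completes the proof. □
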